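# NONDEGENERATE LIPSCHITZ EQUATIONS FOR COMPACT OR INFINITE-CODIMENSIONAL END POINT CONSTRAINTS IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $X$ be a real Hilbert space, and suppose that the trajectories of a controlled evolution system

$$\dot x(t)=Ax(t)+f(t,x(t),u(t)),\qquad t\in[0,T],\tag{1.1}$$

must satisfy $(x(0),x(T))\in\Omega$, where $\Omega\subset X\times X$ is closed. In the maximum principle of Yong [17], this constraint is written as one equation $h(x(0),x(T))=0$, with $h\ge0$ Lipschitz continuous. Hypothesis (H3) of [17] asks that the equation be nondegenerate: for some $\delta>0$ and some neighborhood $\mathcal O$ of the optimal end points,

$$|\zeta|\ge\delta\qquad\text{whenever }\ \zeta\in\partial h(z),\ z\in\mathcal O,\ h(z)>0.\tag{1.2}$$

Here $\partial h$ is Clarke's generalized gradient. The control problem prescribes $\Omega$ but leaves us free to choose $h$. This raises the following question.

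PROBLEM E. Which closed sets $\Omega$ are zero sets of Lipschitz functions $h\ge0$ satisfying (1.2)?

It is remarked in [17] that the distance function $d_\Omega$ satisfies (1.2). This is true for convex sets, the case treated in [12], but not in general. For example, let $X=L^2(0,1)$, fix the initial state $x_0$, and require the final state to be a step of unspecified length:

$$\Omega=\{x_0\}\times S,\qquad S=\{p_t:0\le t\le1\},\qquad p_t=\mathbf 1_{[0,t]}.\tag{1.3}$$

Both $p_s$ and $p_t$ are nearest points of $S$ to $(p_s+p_t)/2$, so $\partial d_S$ contains $0$ at this midpoint. Hence $d_\Omega$ violates (1.2) near every point of $\Omega$. Moreover, $|p_s-p_t|=|s-t|^{1/2}$, so $S$ contains no nonconstant Lipschitz curve and is not a Lipschitz retract, even locally. We shall see that $\Omega$ nevertheless has an equation satisfying (1.2) on all of $X\times X$.

We solve Problem E in infinite-dimensional Hilbert spaces for two classes of sets: compact sets, and sets lying in an affine subspace whose codimension is infinite and at least its dimension. The second class includes every constraint with a fixed initial state and every periodic constraint. For these sets, $h$ exists if and only if, near the point considered, there is a continuous retraction $r$ onto $\Omega$ with $|r(z)-z|\le Ld_\Omega(z)$. Nothing more is assumed about the modulus of continuity of $r$. The equivalence fails in every finite codimension, and its version for a neighborhood of the whole set fails for a compact set in $\mathbf R^3$.

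Sets with such a retraction are the $\mathcal L$-retracts of Ben-El-Mechaiekh and Kryszewski [2]. Condition (1.2) is essentially the strict regularity of Ćwiszewski and Kryszewski [7]. The passage from $h$ to $r$ by a descent flow is known (see [7] and [6, Proposition 2.12]). Our contribution is the converse, which we have not found in the literature. A function $h$ is known to exist for sets with more structure, such as sets of positive $\mu$-reach [4], WDC sets [10] and, locally, epi-Lipschitzian sets [8]. The uniform bounds on the gradient are essential. Indeed, by Azagra and Cepedello Boiso [1], every closed subset of $\ell^2$ is the zero set of a continuous function which is smooth and has no critical points off that set.

The closest topological analogues of our theorem are the mapping cylinder neighborhood theorems of Miller [14] and West [16], which give no metric estimates. Our proof does not use them. It first unfolds the graph of $r$ with the help of Schoenberg's kernels [15]. It then builds a time-periodic substitute for $h$, in the spirit of Mather's mapping torus argument [13]. Finally, it replaces time by the position along a bounded curve of infinite length. Such curves were used by Benyamini and Sternfeld [3] to contract the sphere.

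**2. Assumptions and the main result.** Let $Z$ be a real Hilbert space, identified with its dual, and let $\Omega\subset Z$ be nonempty and closed. For a locally Lipschitz function $\ell$, let $\ell^0(z;w)$ be Clarke's directional derivative [5]. We call $\ell$ *$\delta$-steep* at $z$ if $|\zeta|\ge\delta$ for all $\zeta\in\partial\ell(z)$. Since $\partial\ell(z)$ is closed and convex, this is equivalent to

$$\ell^0(z;w)\le-\delta\qquad\text{for some }w\text{ with }|w|\le1.\tag{2.1}$$

Besides the sum and product rules of [5], we use the inequalities

$$(\min\{\ell_1,\ell_2\})^0\le\max\{\ell_1^0,\ell_2^0\},\qquad(\ell\circ\Theta)^0(z;w)\le\ell^0(\Theta(z);\Theta'(z)w),\tag{2.2}$$

where $\Theta$ is of class $C^1$. Note also that a continuous function on $Z$ which is locally $C$-Lipschitz off its zero set is $C$-Lipschitz.

We consider two alternative hypotheses, in which dimensions are Hilbert dimensions.

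(A1) $\Omega$ lies in a closed affine subspace $E$ whose codimension is infinite and at least $\dim E$.

(A2) $\Omega$ is compact and $\dim Z=\infty$.

If $Z$ is separable, (A1) only requires infinite codimension.

THEOREM 2.1. *Let* (A1) *or* (A2) *hold, and let $\Sigma\subset\Omega$ be nonempty and closed. The following are equivalent.*

(i) *There exist a Lipschitz function $h:Z\to[0,\infty)$ with $h^{-1}(0)=\Omega$, an open set $\mathcal O\supset\Sigma$ and $\delta>0$ such that $h$ is $\delta$-steep on $\mathcal O\setminus\Omega$.*

(ii) *There exist an open set $\mathcal O'\supset\Sigma$, a constant $L$ and a continuous map $r:\mathcal O'\to\Omega$ such that*

$$|r(z)-z|\le Ld_\Omega(z),\qquad\forall z\in\mathcal O'.\tag{2.3}$$

*Moreover,* (i) *holds with $\mathcal O=Z$ if and only if* (ii) *holds with $\mathcal O'=Z$.*

Problem E is the case where $\Sigma$ is one point. When (ii) holds in that case, we call $\Omega$ an *$\mathcal L$-retract near* the point.

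COROLLARY 2.2. *Let $X$ be an infinite-dimensional Hilbert space, $S\subset X$ closed and $\bar x\in S$. Let $\Omega=\{x_0\}\times S$ or $\Omega=\{(x,x):x\in S\}$. Then $\Omega$ is the zero set of a Lipschitz function $h\ge0$ satisfying* (1.2) *near its point with second coordinate $\bar x$ if and only if $S$ is an $\mathcal L$-retract near $\bar x$.*

Indeed, (A1) holds here. Also, (ii) has the same meaning in $E$ and in $Z$, as one sees by restricting $r$ or composing it with the orthogonal projection. In the same way, an arbitrary closed set $S$ in a separable Hilbert space $X$, possibly finite-dimensional, satisfies (ii) if and only if $S\times\{0\}\subset X\times\ell^2$ satisfies (i).

Remark 2.3. Every Lipschitz retraction of $Z$ onto $\Omega$ satisfies (2.3). By Kirszbraun's theorem, such a retraction exists whenever $\Omega$ is a bi-Lipschitz image of a closed convex subset of a Hilbert space.

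The set $S$ in (1.3) also satisfies (ii) globally. Take a locally finite partition of unity $(\alpha_t)$ on $X\setminus S$, subordinate to the sets $\{x:|x-p_t|<2d_S(x)\}$. Put $r(x)=p_{\tau(x)}$ with $\tau=\sum t\alpha_t$, and $r(x)=x$ on $S$. The number $\tau(x)$ lies between two parameters whose points are within $2d_S(x)$ of $x$. Hence $|r(x)-x|\le6d_S(x)$.

Remark 2.4. The theorem concerns the scope of (H3) only. It says nothing about the separate finite-codimensionality assumption of [17], which also depends on the choice of $h$.

**3. Proof of the main result.** We begin with (i)⇒(ii), which needs neither (A1) nor (A2). The function $h^0$ is upper semicontinuous, and sublinear in the direction. So (2.1) and a partition of unity give a locally Lipschitz vector field $V$ on $\mathcal O\setminus\Omega$ with

$$|V(z)|\le1,\qquad h^0(z;V(z))\le-\delta/2.\tag{3.1}$$

Let $\mathcal O'=\{z:2h(z)/\delta<\operatorname{dist}(z,Z\setminus\mathcal O)\}$. This open set contains $\Sigma$, equals $Z$ if $\mathcal O=Z$, and is forward invariant. The trajectory $z(\cdot)$ starting at $z\in\mathcal O'\setminus\Omega$ exists for a time at most $2h(z)/\delta$. It therefore converges to a point $r(z)\in\mathcal O$, which lies in $\Omega$ by maximality. With $r(z)=z$ on $\Omega$, we get

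$$|r(z)-z|\le2h(z)/\delta\le2\operatorname{Lip}(h)\,d_\Omega(z)/\delta.$$

This gives (2.3) and continuity at the points of $\Omega$. If $z\notin\Omega$ and $\varepsilon>0$, choose $t$ with $h(z(t))<\varepsilon$. For $z'$ near $z$, the point $z'(t)$ is near $z(t)$, and $r(z')=r(z'(t))$ is within $2\varepsilon/\delta$ of it. Thus $r$ is continuous at $z$.

Now assume (ii) and (A1). We may suppose that $E$ is linear, and we write $d$ for the restriction of $d_\Omega$ to $E$. Multiply $r(x)-x$ by a continuous cutoff function. This gives a continuous $g_0:E\to E$ and a neighborhood $\mathcal U$ of $\Sigma$ in $E$ with

$$|g_0|\le Ld,\qquad x+g_0(x)\in\Omega\quad\forall x\in\mathcal U.\tag{3.2}$$

If $\mathcal O'=Z$, we take $\mathcal U=E$.

The Gaussian kernel on $E$ is positive definite [15]. Hence there are a Hilbert space $W$ and unit vectors $\Phi(x,\lambda)\in W$, for $x\in E$ and $\lambda>0$, such that

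$$\begin{aligned}\langle\Phi(x_1,\lambda_1),\Phi(x_2,\lambda_2)\rangle&=2\lambda_1\lambda_2\int_0^\infty e^{-s(\lambda_1^2+\lambda_2^2+|x_1-x_2|^2)}\,ds\\&=\frac{2\lambda_1\lambda_2}{|x_1-x_2|^2+\lambda_1^2+\lambda_2^2}.\end{aligned}$$

Consequently,

$$|\Phi(x_1,\lambda_1)-\Phi(x_2,\lambda_2)|^2=2\,\frac{|x_1-x_2|^2+(\lambda_1-\lambda_2)^2}{|x_1-x_2|^2+\lambda_1^2+\lambda_2^2}.\tag{3.3}$$

As $\Phi$ is continuous, its closed span has dimension at most $\max\{\dim E,\aleph_0\}$. By (A1), we can therefore choose $W$ so that, isometrically,

$$Z=Z_1\times H,\qquad Z_1=E\times Y,\qquad Y=W\times E\times\mathbf R,$$

with $H$ separable and infinite-dimensional. Points of $Z_1$ are written $z=(x,y)$, and $D(z)$ is the distance from $z$ to $\Omega\subset E\times\{0\}$.

Our first step gives a steep equation for the graph of a map, after adding coordinates to the map. It is important that the constants do not depend on the map.

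PROPOSITION 3.1. *There is an absolute constant $\Lambda\ge1$ with the following property. Let $g:E\to E$ be locally Lipschitz on $E\setminus\Omega$, with $|g|\le L_1d$ for some $L_1>0$. Then there exist a continuous map $\Psi:E\to Y$ with graph $M$, a bounded linear map $P:Y\to E$, and a $\Lambda$-Lipschitz function $v$ on $Z_1$ such that*

$$|\Psi|\le d,\qquad P\Psi=g,\qquad d_M\le v\le\Lambda d_M,\tag{3.4}$$

*and $v$ is $\frac14$-steep on $Z_1\setminus M$.*

Proof. In this proof $\eta>0$ is a sufficiently small absolute constant, and $C$ denotes absolute constants independent of $\eta$.

*Step 1: the map $\Psi$.* On $E\setminus\Omega$, consider the locally Lipschitz field of unit vectors

$$b=\Big(\frac g{2L_1d},\ \Big(1-\frac{|g|^2}{4L_1^2d^2}\Big)^{1/2}\Big)\in E\times\mathbf R.$$

Let $\mu(x)$ be the largest $t\in(0,d(x)]$ such that $b$ is $1/t$-Lipschitz on the open ball $B(x,t)$, and put $\mu=0$ on $\Omega$. If $t$ is admissible at $x$ and $|x-x'|<t$, then $t-|x-x'|$ is admissible at $x'$. So $\mu$ is 1-Lipschitz. Set

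$$\lambda=\eta\mu,\qquad a=\eta d,\qquad\omega(x)=2^{-1/2}\big(\Phi(x,\lambda(x)),b(x)\big),\qquad\Psi=a\omega,$$

with $\Psi=0$ on $\Omega$. Then $|\omega|=1$, and $P\Psi=g$ for a suitable multiple $P$ of the projection $Y\to E$.

Let $x_1,x_2\notin\Omega$. Write $\omega_i=\omega(x_i)$, $\lambda_i=\lambda(x_i)$, $q=|x_1-x_2|/\lambda_1$ and $x_*=(x_1+x_2)/2$. Since $\lambda_2\le(1+q)\lambda_1$, the denominator in (3.3) is at most $3\lambda_1^2(1+q^2)$. Therefore

$$|\omega_1-\omega_2|\ge\tfrac13\min\{1,q\}.\tag{3.5}$$

If $q\le1$, we also have

$$|\omega_1-\omega_2|\le Cq,\qquad\Big|\omega(x_*)-\frac{\omega_1+\omega_2}2\Big|\le C(q+\eta)q.\tag{3.6}$$

To see this, freeze $\lambda$ and $b$ at their values at $x_1$. By (3.3) and the definition of $\mu$, this changes $\omega(x_2)$ and $\omega(x_*)$ by at most $C\eta q$. For frozen $\lambda$, the first bound follows from (3.3). The squared norm of the midpoint defect of $\Phi(\cdot,\lambda_1)$ is

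$$\tfrac32+\tfrac12(1+q^2/2)^{-1}-2(1+q^2/8)^{-1}\le Cq^4,$$

which gives the second.

*Step 2: a set which is almost convex on small scales.* Define

$$\mathcal C=\{(x,s\Psi(x)):x\in E,\ 0\le s\le1\},\qquad\sigma(x,y)=|y|+\lambda(x).$$

The set $\mathcal C$ is closed, and it contains $M$ and $E\times\{0\}$. We claim that

$$d_{\mathcal C}\Big(\frac{p_1+p_2}2\Big)\le C\eta|p_1-p_2|\qquad\text{if }p_1,p_2\in\mathcal C,\ |p_1-p_2|\le\eta\sigma(p_1).\tag{3.7}$$

Suppose that $\Delta=|p_1-p_2|>0$, and let $\sigma_1=\sigma(p_1)$. Since $\sigma_1\le2\eta d(x_1)$, the first coordinates $x_1,x_2$ of these points lie outside $\Omega$. Write $p_i=(x_i,\rho_i\omega_i)$, so that

$$\Delta^2=|x_1-x_2|^2+(\rho_1-\rho_2)^2+\rho_1\rho_2|\omega_1-\omega_2|^2.$$

If $\rho_1\le\lambda_1$, then $q\le2\Delta/\sigma_1$. Otherwise $\rho_1,\rho_2\ge\sigma_1/4$, and (3.5) gives $\min\{1,q\}\le12\Delta/\sigma_1<1$. In both cases $q\le12\Delta/\sigma_1\le12\eta$. With $\rho_*=(\rho_1+\rho_2)/2\le2\sigma_1$, we have

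$$\frac{\rho_1\omega_1+\rho_2\omega_2}2=\rho_*\frac{\omega_1+\omega_2}2+\frac{(\rho_1-\rho_2)(\omega_1-\omega_2)}4.$$

By (3.6), this vector is within $C\eta\Delta$ of $\rho_*\omega(x_*)$. Finally, $\rho_*\le a(x_*)+\eta\Delta$, so $(x_*,\rho_*\omega(x_*))$ is within $\eta\Delta$ of $\mathcal C$. This proves (3.7).

*Step 3: the function $v$.* Put $\Lambda=20/\eta$ and $c(x,y)=a(x)-|y|$. Both $c$ and $\sigma$ are 2-Lipschitz. Define

$$v_1(z)=\inf_{p\in\mathcal C}\{c(p)+\Lambda|z-p|\},\qquad v_2=c+2\sigma=a+2\lambda+|y|,\qquad v=\min\{v_1,v_2\}.$$

We have $c\ge d_M$ on $\mathcal C$, $c=0$ on $M$, and $v_2\ge d_M$. So $v$ is $\Lambda$-Lipschitz and (3.4) holds. With $t=d_{\mathcal C}(z)$, we also have

$$c(z)+(\Lambda-2)t\le v_1(z)\le c(z)+(\Lambda+2)t.\tag{3.8}$$

It remains to prove steepness at a point $z=(x,y)\notin M$.

First let $z\in\mathcal C$. Then $c(z)>0$ and $x\notin\Omega$, so $\sigma(z)>0$ and $v=v_1$ near $z$. For $z'$ close to $z$, the infimum defining $v_1(z')$ can be restricted to points $p=(x',y')$ in any prescribed neighborhood of $z$. For such $p$ and $0<s<c(z)/2$, the point $p+s(0,\omega(x'))$ lies in $\mathcal C$, and $c$ is smaller there by $s$. Since $\omega$ is continuous, it follows that $v^0(z;(0,\omega(x)))\le-1$.

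Next let $z\notin\mathcal C$. Then $y\ne0$, and we put $n=(0,y/|y|)$. If $v_2(z)<v_1(z)$, then $v^0(z;-n)=-1$. So assume $v_1(z)\le v_2(z)$. By (3.8), $0<t\le\eta\sigma(z)/9$. Let

$$\mathcal P=\{p\in\mathcal C:|z-p|\le(1+\eta)t\}.$$

For $p\in\mathcal C\setminus\mathcal P$,

$$c(p)+\Lambda|z-p|\ge c(z)+(\Lambda-2)(1+\eta)t\ge v_1(z)+t.$$

Near $z$, the infimum defining $v_1$ may therefore be taken over $\mathcal P$. Any two points of $\mathcal P$ satisfy the condition in (3.7), so their midpoint is at distance at least $(1-C\eta)t$ from $z$. The parallelogram law now gives

$$\operatorname{diam}\mathcal P\le C\sqrt\eta\,t.\tag{3.9}$$

Fix $p'=(x',y')\in\mathcal P$ and put $u=(p'-z)/|p'-z|$. If $|y'|>|y|$, project $y'$ onto the ball of radius $|y|$ centered at $0$. This replaces $p'$ by another point of $\mathcal C$, and lowers the squared distance to $z$ by at least $(|y'|-|y|)^2$. Thus $|y'|-|y|\le\sqrt{3\eta}\,t$ in every case, and so $\langle u,n\rangle\le\sqrt{3\eta}$.

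Take $w=u-n$, so that $|w|\le2$. By (3.9), the vectors $(p-z')/|p-z'|$, for $p\in\mathcal P$ and $z'$ near $z$, are within $C\sqrt\eta$ of $u$. Also, $a+2\lambda$ is $3\eta$-Lipschitz. Hence

$$v_1^0(z;w)\le-\Lambda(1-C\sqrt\eta),\qquad v_2^0(z;w)\le-1+\sqrt{3\eta}+6\eta.$$

For small $\eta$, (2.2) gives $v^0(z;w/2)\le-1/4$. ∎

From now on, $C$ may depend on the data. The next proposition is the only place where the retraction is used.

PROPOSITION 3.2. *There exist a function $F:Z_1\times\mathbf R\to[0,\infty)$ and a neighborhood $\mathcal V$ of $\Sigma$ in $Z_1$, with $\mathcal V=Z_1$ if $\mathcal U=E$, such that*

$$C^{-1}D(z)\le F(z,\tau)\le CD(z),\qquad|F(z,\tau)-F(z',\tau')|\le C|z-z'|+CD(z)|\tau-\tau'|.\tag{3.10}$$

*Moreover, for each $z\in\mathcal V\setminus\Omega$ and $\tau\in\mathbf R$ there is $u\in Z_1$ with*

$$|u|\le CD(z),\qquad(\log F)^0((z,\tau);(u,1))\le-1.\tag{3.11}$$

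Proof. Let $\varepsilon=(18e^3\Lambda)^{-1}$. Using a partition of unity, choose $g$ locally Lipschitz on $E\setminus\Omega$ with $|g-g_0|\le\varepsilon d$. Apply Proposition 3.1, and set

$$R(x,y)=(x+Py,\varepsilon y),\qquad R_s=(1-s)I+sR,\quad0\le s\le1.$$

These operators fix $E\times\{0\}$ pointwise, and they and their inverses are uniformly bounded. Define

$$G_0(z)=d(x)+8v(z),\qquad G_1(z)=d(x)+(8+\|R\|/\varepsilon)v(z),\qquad G_2=G_1\circ R^{-1}.$$

Since $\Omega\subset M$, we have $G_0\le9\Lambda D$. Given $z$, choose $m=(x',\Psi(x'))$ with $|z-m|\le2v(z)$. Then $d(x')\le d(x)+2v(z)$ and $|y|\le d(x)+4v(z)$. Hence $D\le2G_0$, and all three functions are comparable to $D$.

If $x'\in\mathcal U$, then (3.2) and (3.4) give

$$D(Rm)\le d(x'+g(x'))+\varepsilon|\Psi(x')|\le2\varepsilon d(x').$$

It follows that

$$D(Rz)\le2\varepsilon d(x')+2\|R\|v(z)\le2\varepsilon G_1(z),$$

and so $e^3G_0(Rz)\le G_1(z)$. The distance from $x'$ to the first coordinate of $Rz$ is at most $2v(z)+|Py|\le C_1D(Rz)$, for some constant $C_1$. Therefore

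$$e^3G_0\le G_2\quad\text{on}\quad\mathcal V:=\{z=(x,y):\overline B(x,C_1D(z))\subset\mathcal U\}.\tag{3.12}$$

Fix a nondecreasing $C^1$ function $\beta$ on $[0,1]$, equal to $0$ near $0$ and to $1$ near $1$. For $0\le s\le1$, put

$$\begin{aligned}G(z,s)&=(1-\beta(s))G_0(z)+\beta(s)G_1(z),\\G(z,1+s)&=G_1(R_{\beta(s)}^{-1}z),\\G(z,2+s)&=(1-\beta(s))G_2(z)+\beta(s)e^3G_0(z).\end{aligned}$$

Extend $G$ by $G(z,\tau+3)=e^3G(z,\tau)$. Then $F=e^{-\tau}G$ is periodic in $\tau$ and satisfies (3.10). On the middle interval, this uses the fact that $R-I$ vanishes on $E\times\{0\}$.

For (3.11), it suffices to find $u$ with $|u|\le CD(z)$ and $G^0((z,\tau);(u,1))\le0$, for $0\le\tau\le3$. Near integer values of $\tau$, the function $G$ does not depend on $\tau$, and $u=0$ works.

For $0<\tau<1$, we have $G=d+k(\tau)v$ with $k\ge8$ and $k'\ge0$. If $v(z)=0$, take $u=0$. Otherwise choose $|w|\le1$ with $v^0(z;w)\le-1/4$, and take $u=k'(\tau)v(z)w$. Then

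$$G^0((z,\tau);(u,1))\le k'v\,(1-k/4+1)\le0.$$

For $\tau=1+s$, take $u=\beta'(s)(R-I)R_{\beta(s)}^{-1}z$. Then $|u|\le C|y|$, and the derivative of $(z,s)\mapsto R_{\beta(s)}^{-1}z$ vanishes in the direction $(u,1)$. So (2.2) applies.

For $2<\tau<3$, take $u=0$ and use (3.12). ∎

We must now eliminate $\tau$. To this end we construct a function $\phi$ on $H$ and a "clock" $\theta$, which can be advanced wherever $\phi$ cannot be decreased.

PROPOSITION 3.3. *There exist Lipschitz functions $\phi:H\to[0,\infty)$ and $\chi:H\to[0,1]$, a unit vector $\xi_0$, and a $C^1$ function $\theta$ with bounded gradient on an open set containing $\operatorname{supp}\chi$, with the following properties. The difference $\phi(\xi)-|\xi-\xi_0|$ takes values in $[0,1/2]$. For $|\xi|\ge2$, this difference is constant and $\chi(\xi)=0$. At every $\xi\in H$ there is $w$, with $|w|\le C$, satisfying one of the following conditions:*

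(a) *$\phi^0(\xi;w)\le-1$, and either $\xi\notin\operatorname{supp}\chi$ or $\theta'(\xi)w=0$;*

(b) *$\chi=1$ near $\xi$, $\ \theta'(\xi)w\ge0$, and $\phi^0(\xi;w)\le8\theta'(\xi)w-1$.*

Proof. Realize $H$ as the complex $L^2$ space of the standard Gaussian measure on $\mathbf R$, regarded as a real Hilbert space. Let $\gamma(s)$ be the function $t\mapsto e^{ist}$. This is a smooth curve, with

$$\langle\gamma(s),\gamma(s')\rangle=e^{-(s-s')^2/2},\qquad|\gamma|=|\gamma'|=1,\qquad|\gamma''|=\sqrt3.$$

In particular, $|\gamma(s)-\gamma(s')|\ge\frac12\min\{1,|s-s'|\}$. Let $\nu(\xi)$ be the distance from $\xi$ to the curve.

Suppose that $\nu(\xi)<1/20$. The parameters with $|\xi-\gamma(s)|<1/20$ lie in an interval of length $1/5$. On this interval, the second derivative of $\frac12|\xi-\gamma(s)|^2$ lies in $[1/2,3/2]$. Hence there is a unique nearest point $\gamma(\vartheta(\xi))$. By the implicit function theorem, $\vartheta$ is $C^1$, and

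$$\nabla\vartheta=\kappa\gamma'(\vartheta)\ \text{ with }\tfrac12\le\kappa\le2,\qquad\nabla\nu=\frac{\xi-\gamma(\vartheta)}\nu\perp\gamma'(\vartheta)\ \text{ if }\nu>0.\tag{3.13}$$

Let $\nu_0=10^{-4}$, $\xi_0=\gamma(0)$ and

$$\phi(\xi)=|\xi-\xi_0|+2\min\{\nu(\xi),5\nu_0\}.$$

Let $\chi$ be the continuous function of $\nu/\nu_0$ which equals $1$ on $[0,1]\cup[4,6]$, vanishes on $[2,3]\cup[7,\infty)$, and is affine in between. Choose an even $C^1$ function $j$ with $j=0$ on $[0,1/16]$, $0\le j'\le1$ on $[0,\infty)$, and $j'=1$ on $[1/8,\infty)$. Set

$$\theta=\vartheta\quad\text{if }\nu<\tfrac52\nu_0,\qquad\theta=-j(\vartheta)\quad\text{if }\tfrac52\nu_0<\nu<8\nu_0.$$

Write $\rho=|\xi-\xi_0|$, and note that $\rho\ge\nu$. There are five cases.

1) $\nu<\nu_0$. Take $w=\gamma'(\vartheta)$. Then $\theta'(\xi)w\ge1/2$, and (b) holds because $\phi$ is 3-Lipschitz.

2) $\nu_0\le\nu\le4\nu_0$. By (3.13), $w=-\nabla\nu$ satisfies (a).

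3) $4\nu_0<\nu<6\nu_0$ and $|\vartheta|\ge1/8$. As in case 1, $w=-\operatorname{sgn}(\vartheta)\gamma'(\vartheta)$ satisfies (b).

4) $4\nu_0<\nu<6\nu_0$ and $|\vartheta|<1/8$. Put $w_0=\gamma(\vartheta)-\vartheta\gamma'(\vartheta)-\xi$. By (3.13),

$$\nu'(\xi)w_0=-\nu<0,\qquad\theta'(\xi)w_0=\kappa\vartheta j'(\vartheta)\ge0.$$

Also $|\vartheta|/2\le|\gamma(\vartheta)-\xi_0|\le2\rho$. Taylor's formula then gives $|w_0-(\xi_0-\xi)|\le\vartheta^2\le\rho/2$. Thus $w=2w_0/\rho$ satisfies $|w|\le3$ and $\phi^0(\xi;w)\le-1$, and (b) holds.

5) $\nu\ge6\nu_0$. Here $\phi-\rho$ is locally constant. If $\nu>7\nu_0$ or $|\vartheta|\le1/16$, then $w=(\xi_0-\xi)/\rho$ satisfies (a). Otherwise $\rho\le3$ and

$$\langle\xi-\xi_0,\gamma(\vartheta)\rangle\ge1-e^{-1/512}-7\nu_0\ge\nu_0.$$

Since $\gamma\perp\gamma'$, the vector $w=-3\gamma(\vartheta)/\nu_0$ satisfies (a). ∎

We also need a regularized distance. This is a function $\hat D$ on $Z_1$, of class $C^1$ off $\Omega$, with

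$$C^{-1}D\le\hat D\le CD,\qquad|\nabla\hat D|\le C.\tag{3.14}$$

By Lasry and Lions [11], every bounded 1-Lipschitz function on a Hilbert space is a uniform limit of 1-Lipschitz $C^1$ functions. For $k\in\mathbf Z$, choose such a function $D_k$ within $2^{k-3}$ of $\min\{D,2^{k+3}\}$. Let $\alpha\ge0$ be smooth, equal to $1$ on $[1/2,3]$ and supported in $[1/4,4]$. Then $\hat D=\sum_k2^k\alpha(2^{-k}D_k)$ satisfies (3.14), since only terms with $1/8\le2^{-k}D\le5$ contribute.

Now we define $h$. Put $\psi=\log(F/\hat D)$ for $z\notin\Omega$. By (3.10), $\psi$ is bounded, uniformly Lipschitz in $\tau$, and locally $C/D(z)$-Lipschitz in $z$. Choose $K$ such that

$$K\ge1+\operatorname{Lip}(\chi)\,|w|\sup|\psi|\tag{3.15}$$

for all the vectors $w$ of Proposition 3.3. Let $Q(t)=e^{Kt}$ for $t\le4$, and continue $Q$ by its tangent line for $t\ge4$. For $z\notin\Omega$ and $\xi,\zeta\in H$, set

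$$\begin{aligned}\hat h(z,\xi)&=\hat D(z)\,Q(\phi(\xi))\exp\big[\chi(\xi)\psi(z,8K\theta(\xi))\big],\\h(z,\zeta)&=\hat h(z,\zeta/\hat D(z)).\end{aligned}\tag{3.16}$$

The exponent is understood to be zero off $\operatorname{supp}\chi$. On the set $|\zeta|>5\hat D(z)$, this reduces to

$$h(z,\zeta)=c_1|\zeta-\hat D(z)\xi_0|+c_2\hat D(z),\tag{3.17}$$

with constants $c_1>0$ and $c_2$. We use (3.17) to define $h$ for $z\in\Omega$ as well.

The function $h$ is comparable to $D(z)+|\zeta|$. It has a uniform local Lipschitz constant on $\{|\zeta|>5\hat D\}$ by (3.17), and on $\{|\zeta|<6\hat D\}$ by (3.16) and the bounds on $\psi$. Thus $h$ is Lipschitz on $Z$, and $h^{-1}(0)=\Omega$.

By (3.17), $h$ is $c_1$-steep where $|\zeta|>5\hat D(z)$. It remains to consider $z\in\mathcal V\setminus\Omega$ and $\xi=\zeta/\hat D(z)$ with $|\xi|\le5$. Take $w$ from Proposition 3.3.

In case (a), use the direction $(0,w)$. If $\xi\notin\operatorname{supp}\chi$, the Clarke derivative of $\log\hat h$ in this direction is at most $-Q'(\phi)/Q(\phi)\le-1/4$, because $\phi\le7$. If $\xi\in\operatorname{supp}\chi$, then $\phi(\xi)<4$ and $\theta'(\xi)w=0$. By (2.2) and (3.15), the derivative is then at most

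$$-K+\operatorname{Lip}(\chi)\,|w|\sup|\psi|\le-1.$$

In case (b), near the point considered,

$$\log\hat h=\log F(z,8K\theta(\xi))+K\phi(\xi).$$

Let $q=\theta'(\xi)w\ge0$, and take $u$ from (3.11) with $\tau=8K\theta(\xi)$. In the direction $(8Kqu,w)$, the Clarke derivative is at most

$$-8Kq+K(8q-1)=-K.$$

In both cases we have found $(u',w)$ with $|u'|\le CD(z)$, $|w|\le C$ and $\hat h^0((z,\xi);(u',w))\le-\hat h(z,\xi)/4$. The $C^1$ diffeomorphism $(z,\xi)\mapsto(z,\hat D(z)\xi)$ carries this direction to

$$\big(u',\ \hat Dw+\langle\nabla\hat D,u'\rangle\xi\big),$$

which has norm at most $CD(z)$. Since $h\ge D/C$, the function $h$ is $\delta$-steep on $(\mathcal V\times H)\setminus\Omega$ for some $\delta>0$. This proves the theorem under (A1), including its last assertion.

Finally, assume (ii) and (A2). The set $\Omega\times\{0\}\subset Z\times Z$ satisfies (A1) and (ii). Let $h_1$, $\mathcal O_1$ and $\delta$ be given by (i) for this set. We shall pull $h_1$ back to $Z$.

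Let $\hat D$ now be a regularized distance to $\Omega$ in $Z$, and let $\varepsilon>0$ be small. By compactness, there are finite-dimensional subspaces $E_0\subset E_1\subset\cdots$ such that $\Omega$ lies within $\varepsilon e^{-(k+1)/\varepsilon}$ of $E_k$. We construct a $C^1$ path of surjective linear isometries $U_s:Z\to Z\times Z$, constant for $s\le0$, such that

$$\|\dot U_s\|\le C,\qquad U_sz=(z,0)\quad\text{for }z\in E_k,\ s\ge k,\tag{3.18}$$

with $C$ independent of $\varepsilon$. A suitable $U_0$ exists because $\dim Z=\infty$. Given $U_k$, consider the isometry $U_kz\mapsto(z,0)$, for $z\in E_{k+1}\ominus E_k$. It extends to an orientation-preserving isometry of a finite-dimensional subspace orthogonal to $E_k\times\{0\}$. Write this extension as $e^B$, with $B$ skew and $\|B\|\le\pi$. Extend $B$ by zero, and put $U_s=e^{\beta(s-k)B}U_k$ for $k\le s\le k+1$.

For $z\notin\Omega$, define

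$$s(z)=-\varepsilon\log\hat D(z),\qquad\Xi(z)=U_{s(z)}z.$$

If $k=\max\{0,\lfloor s(z)\rfloor\}$, then $\Omega$ lies within $\varepsilon\hat D(z)$ of $E_k$. For small $\varepsilon$ and every $p\in\Omega$, (3.18) therefore gives

$$\big|\,|\Xi(z)-(p,0)|-|z-p|\,\big|\le2\varepsilon\hat D(z)\le\tfrac12d_\Omega(z).$$

So $\Xi(z)\notin\Omega\times\{0\}$, and $\Xi$ extends continuously to $\Omega$ by $\Xi(p)=(p,0)$. Moreover, $\dot U_{s(z)}$ vanishes on $E_k$. Hence

$$\|\Xi'(z)-U_{s(z)}\|\le|\dot U_{s(z)}z|\,|\nabla s(z)|\le C\operatorname{dist}(z,E_k)\,\frac\varepsilon{d_\Omega(z)}\le C\varepsilon\le\frac12.$$

Thus $\Xi'(z)$ and its inverse have norm at most $2$. The function $h=h_1\circ\Xi$ is Lipschitz and has zero set $\Omega$. By (2.2), it is $\delta/2$-steep on $\Xi^{-1}(\mathcal O_1)\setminus\Omega$. This completes the proof of Theorem 2.1.

**4. The role of the assumptions.** The two examples below use the reversed flow of the field $V$ in (3.1). This flow has speed at most $1$, and $h$ increases along it at rate at least $\delta/2$.

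EXAMPLE 4.1 (no finite codimension suffices in (A1)). Let $\dim E=\infty$ and $Z=E\times\mathbf R^m$, with $m\ge0$. Take open balls $B_k=B(x_k,\rho_k)\subset E\setminus\{0\}$ with disjoint closures and $x_k\to0$. Put

$$\Omega=\Big(E\setminus\bigcup_kB_k\Big)\times\{0\}.$$

The closed unit ball of $E$ has a continuous retraction $r_0$ onto its sphere [9]. Extend it by $r_0(x)=x/|x|$ for $|x|>1$. Then $|r_0(2x)-x|\le4(1-|x|)$ for $|x|\le1$. Use a scaled copy of $x\mapsto r_0(2x)$ in each $B_k$, and the identity elsewhere in $E$. Composing with the projection onto $E$ gives (ii) with $\mathcal O'=Z$.

Suppose that (i) holds with $\Sigma=\{0\}$. Fix a large $k$, and let $\tau=4\operatorname{Lip}(h)\rho_k/\delta$. Let $z(t,y)$ be the reversed trajectory from $(x_k,y)$, for $0\le t\le\tau$ and $|y|\le2\tau$. Its $\mathbf R^m$-component equals $y$ at $t=0$ and does not vanish when $|y|=2\tau$. By the continuation property of Brouwer's degree, a connected set of zeros of this component joins $(t,y)=(0,0)$ to $\{t=\tau\}$. (For $m=0$ this is trivial.) The image of this set is a connected subset of $(E\times\{0\})\setminus\Omega$, so it lies in $B_k\times\{0\}$. There $h\le\operatorname{Lip}(h)\rho_k<\delta\tau/2$, a contradiction.

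EXAMPLE 4.2 (compactness alone does not suffice in (A2)). Let $\Omega\subset\mathbf R^3$ be a closed curve obtained by tying infinitely many trefoil knots along a straight segment. The knots are similar to each other, lie in disjoint balls, and shrink geometrically to a point. The curve is a bi-Lipschitz image of a circle. Hence it is a Lipschitz neighborhood retract, and (ii) holds with $\Sigma=\Omega$.

Suppose that (i) holds with $\Sigma=\Omega$. Push the points near $\Omega$ up to a fixed small level of $h$ by the reversed flow, and retract distant points radially. This deforms $\mathbf R^3\setminus\Omega$ onto a compact subset, which lies in a finite polyhedron disjoint from $\Omega$. So $\pi_1(\mathbf R^3\setminus\Omega)$ is finitely generated.

On the other hand, for each $k$, van Kampen's theorem gives a homomorphism from this group to the symmetric group $S_3$. It is defined by a nontrivial 3-coloring inside the $k$th ball and by the linking number modulo 2 outside. Its restriction to the $j$th knot has nonabelian image only for $j=k$. There are thus infinitely many homomorphisms to $S_3$, which is impossible for a finitely generated group. By Theorem 2.1, the same curve does satisfy (i) once $\mathbf R^3$ is embedded in $\ell^2$.
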